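# Optimal Selection with Normal and Gamma Offers: A Short Proof of Bayesian Robustness.

Claude

*Autonomous unpublished manuscript*

**Abstract**

One of finitely many sequentially observed offers has to be accepted, while a parameter of their distribution is being learned. For normal and for gamma offers with conjugate priors, Müller (1996) showed how the optimal value depends on the prior by a series of monotonicity theorems and explicit continuity bounds. We obtain the whole series from two short inductions, one for each family. Each induction compares two complete states through a coupling of the next offer. No probability metrics or preliminary Lipschitz estimates are needed, and the resulting bounds are at least as good as the original ones.

**Keywords:** Optimal Selection, Bayesian Dynamic Programming, Coupling, Monotonicity, Lipschitz Bounds, Bayesian Robustness.

## 1 Introduction

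A seller who does not know the market learns about it from the offers she receives. Each offer is thus both a candidate for acceptance and a piece of evidence. What she can expect to earn depends on her prior, and one would like to know the direction and the size of this dependence.

In the model treated here the offers are independent and identically distributed, given an unknown parameter $\theta$. Their number is limited, each observation costs $c$, and payments are discounted. On stopping, the seller receives the latest offer (no recall) or the best offer so far (recall).

Normal offers with unknown mean go back to Sakaguchi (1961) and DeGroot (1968), and gamma offers to Tamaki (1983). Müller (1996) established the robustness of both models and settled a monotonicity conjecture of Tamaki. We collect these results in Theorem 4.1. The original proof, which is the only one known to us, rests on stochastic orders and the Kantorovich metric. See Müller (1997) and Hinderer (2005) for general versions of that method.

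Müller varies one argument of the value function at a time. In the normal case, an estimate for the current offer feeds an induction for the prior mean, which feeds another one for the prior variance. The undiscounted case is then sharpened separately. For one of the sharpened bounds, and for both gamma bounds, the reader is referred to the dissertation Müller (1995).

Our purpose is to replace this chain by one induction per family, in which all arguments vary together. For normal offers, the perturbations of the prior mean and of the current offer then enter only through a maximum. For gamma offers, the perturbation of the prior is measured by the predictive mean, which is a martingale.

Comparison by coupling is a classical idea, cf. Lindvall (1992). Stepwise couplings also underlie the stability of stopping values in the adapted Wasserstein distance, see Backhoff-Veraguas et al. (2020) and, for first-order expansions in Gaussian models, Acciaio et al. (2026). Writing the posterior mean in terms of the innovation is standard as well. It is used for Bayesian stopping problems by Ekström and Vaicenavicius (2015) and Ma (2026), among others. Our contribution is the choice of the induction hypotheses (4.1) and (4.2).

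Section 2 sets up the model, and section 3 records two elementary inequalities. Section 4 contains the theorem and its proof. Section 5 evaluates the old and the new bounds in some examples.

## 2 The Bayesian Control Model.

A **state** is a pair $(i,s)$, where $i$ is the parameter of the current prior and $s$ is the offer available for acceptance. The next offer $Z$ has the **predictive distribution** $Q(i,\cdot)$. A hat marks the value of a quantity after $Z$ has been observed. Thus $\hat\imath$ is the parameter of the posterior, and

$$\hat s=Z\quad\text{(no recall)},\qquad \hat s=\max\{s,Z\}\quad\text{(recall)}.$$

Let $\beta\in(0,1]$ be the **discount factor**. The maximal Bayesian expected reward with $n$ observations left is given by the value iteration

$$V_0(i,s)=s,\qquad V_{n+1}(i,s)=\max\{s,\,-c+\beta\,E\,V_n(\hat\imath,\hat s)\}, \tag{2.1}$$

cf. Rieder (1975). This recursion is also Müller's starting point, and it may be read as the definition of $V_n$.

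**Example 2.1.** (Normal offers.) The offers are $\mathcal N(\theta,\nu)$ with known variance $\nu>0$, and the prior is $\mathcal N(x,b)$ with $b\ge0$. So $i=(x,b)$ and $s\in\mathbb R$. With $\tau:=\sqrt{\nu+b}$ we can write $Z=x+\tau\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$. The usual updates $\hat x=(x\nu+Zb)/(\nu+b)$ and $\hat b=\nu b/(\nu+b)$ become

$$\hat x=x+\Big(\tau-\frac\nu\tau\Big)\varepsilon,\qquad \hat\tau^2=2\nu-\frac{\nu^2}{\tau^2}. \tag{2.2}$$

$\square$

**Example 2.2.** (Gamma offers.) Let $\Gamma(\theta,\lambda)$ be the gamma distribution with rate $\theta$ and shape $\lambda$. The offers are $\Gamma(\theta,\lambda)$ with known $\lambda>0$, and the prior is $\Gamma(x,y)$. So $i=(x,y)$ with $x,y,s>0$, and

$$Z=xG/H,\qquad \hat x=x+Z,\qquad \hat y=y+\lambda,$$

where $G\sim\Gamma(1,\lambda)$ and $H\sim\Gamma(1,y)$ are independent. For $y>1$ the predictive mean is $m:=EZ=\lambda x/(y-1)$, and

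$$E\hat m=\frac{\lambda x+\lambda m}{y+\lambda-1}=m. \tag{2.3}$$

For $y\le1$ we have $EZ=\infty$. Since $V_n(\hat\imath,\hat s)\ge Z$, it follows in this case that $V_n(x,y,s)=\infty$ for all $n\ge1$. $\square$

Apart from this last case, all expectations in (2.1) are finite. Indeed, $b$ and $y$ are updated deterministically, so by induction $V_n$ is measurable and of at most linear growth in $(x,s)$ for each fixed $b\ge0$ or $y>1$.

## 3 Couplings.

Take two states $(i,s)$ and $(i',s')$, and let a prime mark everything that belongs to the second one. A **coupling** is a pair $Z\sim Q(i,\cdot)$, $Z'\sim Q(i',\cdot)$ on a common probability space. Put

$$\Delta_n:=V_n(i',s')-V_n(i,s),\qquad \hat\Delta_n:=V_n(\hat\imath',\hat s')-V_n(\hat\imath,\hat s).$$

**Lemma 3.1** *If the expectations in (2.1) are finite, then every coupling satisfies, with and without recall,*

$$\hat s'-\hat s\le\max\{s'-s,\ Z'-Z\}, \tag{3.1}$$

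$$\Delta_{n+1}\le\max\{s'-s,\ \beta\,E\hat\Delta_n\}. \tag{3.2}$$

**Proof.** Use $\max\{u',v'\}-\max\{u,v\}\le\max\{u'-u,\ v'-v\}$. $\square$

## 4 Monotonicity and Continuity Results.

Everything in this section holds for all $n\in\mathbb N_0$ and, unless stated otherwise, both with and without recall. We write $\sigma_n(u):=\sum_{k=0}^{n-1}u^k$ and

$$B_n:=\beta\sigma_n(\beta)=\beta+\dots+\beta^n,\qquad\text{so that}\quad B_0=0,\quad B_{n+1}=\beta(1+B_n).$$

The result to be proved consists of Theorems 4.2, 4.3, 4.5, 4.6 and 4.8–4.11 of Müller (1996), with their original constants.

**Theorem 4.1** *a) For normal offers, $V_n$ is nondecreasing in $x$. For gamma offers, it is nondecreasing in $x$ and nonincreasing in $y$.*

*b) For normal offers,*

$$|V_n(x,b,s)-V_n(x',b,s)|\le\beta\sigma_n(\beta)\,|x-x'|.$$

*If $\beta=1$, the factor $\beta\sigma_n(\beta)$ can be replaced by $1$.*

*c) For normal offers,*

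$$|V_n(x,b,s)-V_n(x,b',s)|\le\gamma_n\,|\sqrt b-\sqrt{b'}|+\rho_n\,|b-b'|,$$

*where $\gamma_0=\rho_0=0$ and*

$$\gamma_{n+1}=\beta\Big(\gamma_n+\sigma_{n+1}(\beta)\sqrt{2/\pi}\Big),\qquad \rho_{n+1}=\beta\Big(\rho_n+\beta\sigma_n(\beta)\sqrt{2/(\pi\nu)}\Big).$$

*If $\beta=1$, one may instead take $\gamma_n=n/\sqrt{2\pi}$ and $\rho_n=n\sqrt{2/(\pi\nu)}$.*

*d) For gamma offers and $y>1$,*

$$|V_n(x,y,s)-V_n(x',y,s)|\le\frac{\beta\lambda}{y-1}\,\sigma_n\Big(\beta+\frac{\beta\lambda}{y-1}\Big)\,|x-x'|.$$

*e) For gamma offers and $y,y'\ge\alpha>1$,*

$$|V_n(x,y,s)-V_n(x,y',s)|\le\kappa_n\,x\,\Big|\frac1{y-1}-\frac1{y'-1}\Big|,$$

*where $\kappa_0=0$ and*

$$\kappa_{n+1}=\beta\Big(\kappa_n+\lambda\Big(\frac{\kappa_n}{\alpha-1}+\frac{\beta\lambda}{\alpha-1}\,\sigma_n\Big(\beta+\frac{\beta\lambda}{\alpha-1}\Big)+1\Big)\Big).$$

We prove one stronger inequality for each family and then read off a)–e).

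### A. Normally distributed offers.

**Theorem 4.2** *Any two states in Example 2.1 satisfy*

$$V_n(x',b',s')-V_n(x,b,s)\le t+B_n\,d, \tag{4.1}$$

*where $t:=\max\{0,\ s'-s,\ \beta(x'-x)\}$ and $d:=\sqrt{2/\pi}\,\big|\sqrt{\nu+b'}-\sqrt{\nu+b}\big|$.*

**Proof.** The case $n=0$ is clear. Suppose that (4.1) holds for $n$ and all pairs of states. Generate both offers from the same $\varepsilon$. By (2.2),

$$Z'-Z=x'-x+(\tau'-\tau)\varepsilon,\qquad \hat x'-\hat x=x'-x+\Big(1+\frac{\nu}{\tau\tau'}\Big)(\tau'-\tau)\varepsilon.$$

Since $\tau\tau'\ge\nu$, both differences are at most $t/\beta+2((\tau'-\tau)\varepsilon)^+$. By (3.1) and $\beta\le1$, the same bound holds for $\hat t$. As $E\varepsilon^+=1/\sqrt{2\pi}$, we get

$$E\hat t\le t/\beta+d.$$

Moreover $\hat d\le d$, because $\tau,\hat\tau\ge\sqrt\nu$ and so the map $\tau\mapsto\hat\tau$ in (2.2) has derivative $\nu^2/(\tau^3\hat\tau)\in(0,1]$. The induction hypothesis says $\hat\Delta_n\le\hat t+B_n\hat d$. Therefore (3.2) gives

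$$\Delta_{n+1}\le\max\{t,\ \beta\,(t/\beta+d+B_nd)\}=t+B_{n+1}d.\qquad\square$$

### B. Gamma distributed offers.

**Theorem 4.3** *If $x\le x'$, $y\ge y'>1$ and $s\le s'$ in Example 2.2, then*

$$0\le V_n(x',y',s')-V_n(x,y,s)\le s'-s+B_n\,(m'-m), \tag{4.2}$$

*where $m=\lambda x/(y-1)$ and $m'=\lambda x'/(y'-1)$.*

**Proof.** The case $n=0$ is clear. Suppose that (4.2) holds for $n$ and all such pairs of states. Generate both offers from the same $G$, and obtain $H$ from $H'$ by adding an independent $\Gamma(1,y-y')$ variable (zero if $y=y'$). Then

$$Z=xG/H\le x'G/H'=Z'.$$

Hence the updated states again satisfy the assumptions of the theorem. The induction hypothesis and (3.1) give

$$0\le\hat\Delta_n\le s'-s+Z'-Z+B_n(\hat m'-\hat m).$$

The left inequality, $s\le s'$ and (2.1) yield $\Delta_{n+1}\ge0$. By (2.3), the right side has mean $s'-s+(1+B_n)(m'-m)$. So (3.2) yields $\Delta_{n+1}\le s'-s+B_{n+1}(m'-m)$. $\square$

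### C. The original constants.

**Proof of Theorem 4.1.** Since $V_0$ does not depend on the prior, let $n\ge1$. We take $s'=s$ throughout.

a) For normal offers use (4.1) with $x'\le x$ and $b'=b$, so that $t=d=0$. For gamma offers with $x\le x'$ and $y\ge y'$, use the left inequality in (4.2) if $y'>1$. Otherwise $V_n(x',y',s)=\infty$.

b) With $b'=b$, (4.1) gives the Lipschitz constant $\beta$, which is at most $\min\{1,B_n\}$.

c) With $x'=x$, (4.1) gives

$$|V_n(x,b,s)-V_n(x,b',s)|\le B_n\sqrt{\frac2\pi}\,\frac{|b-b'|}{\tau+\tau'}\le B_n\sqrt{\frac2\pi}\,\min\Big\{|\sqrt b-\sqrt{b'}|,\ \frac{|b-b'|}{2\sqrt\nu}\Big\}. \tag{4.3}$$

The first entry of the minimum proves the general bound, because $\gamma_{n+1}\ge\beta(\gamma_n+\sqrt{2/\pi})$ implies $\gamma_n\ge B_n\sqrt{2/\pi}$. The second entry proves the bound for $\beta=1$, where $B_n=n$.

d), e) States that differ only in $x$, or only in $y$, can be ordered as in Theorem 4.3. Their values thus differ by at most $B_n|m-m'|$. This proves d), since $\sigma_n$ is nondecreasing. It also proves e), since $\kappa_{n+1}\ge\beta(\kappa_n+\lambda)$ implies $\kappa_n\ge\lambda B_n$. $\square$

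**Remark.** Müller (1996) also conjectured that, without recall, $V_n(x,b,s)$ decreases in $b$ for $\beta<1$. This cannot be added to part a). For $x=0$, (2.1) and (2.2) show that the second entry of the maximum defining $V_2$ equals

$$-c-\beta c+\beta\,E\Big(c+\big((1-\beta)\tau+\beta\nu/\tau\big)\varepsilon\Big)^+.$$

If $\beta<1$, this tends to $\infty$ as $b\to\infty$.

## 5 Numerical Results.

Table 1 compares the best applicable bound of Theorem 4.1 with (4.1) and (4.2). The entries are upper bounds for the change of $V_{40}$ at fixed $s$. They do not depend on $c$ or on the recall rule.

| Offers | Perturbation | Theorem 4.1 | (4.1), (4.2) |
|---|---|---|---|
| normal | $x\to x+0.1$ | $0.1$ | $0.1$ |
| normal, $\nu=2$ | $b=1\to1.1$ | $3.04$ | $0.92$ |
| gamma, $\lambda=1$, $y=3$ | $x\to x+0.1$ | $1.11\cdot10^6$ | $2$ |
| gamma, $\lambda=1$, $x=1$ | $y=3\to3.1$ | $7.03\cdot10^6$ | $0.96$ |

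Table 1: Bounds for $\beta=1$ and $n=40$, rounded upwards.

The large gap in the gamma case has a simple cause. For $\beta=1$ the original constants grow exponentially in $n$, whereas the martingale identity (2.3) makes the growth linear.

Finally, Müller's plots for the normal model without recall suggested that the acceptance threshold fails to be Lipschitz in $b$ near $0$. For $n\ge1$ this threshold equals $\lim_{s\to-\infty}V_n(x,b,s)$. By (4.3) it is in fact Lipschitz on $[0,\infty)$ for each fixed horizon, with constant $B_n/\sqrt{2\pi\nu}$.
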